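# Square-Root Regret in Observable POMDPs in Quasi-Polynomial Time via Trusted Occupancy Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning under partial observability is difficult both statistically and computationally. For $\gamma$-observable partially observable Markov decision processes (POMDPs), $\tilde O(\sqrt T)$ regret has so far required an intractable optimistic maximum-likelihood oracle. We show that no oracle is needed. For horizon $H$, $Y$ observations and $A$ actions, we give an algorithm with regret $\tilde O(\gamma^{-2}\sqrt{H^7Y^9A^3T})$ against the best history-dependent policy and running time $(YA)^{O(\gamma^{-2}\log(HYT/\gamma))}$. The regret is optimal in $T$ up to logarithms, and quasi-polynomial time is necessary under the randomized Exponential Time Hypothesis. The algorithm assumes nothing about the transitions, never takes a random action, and changes its policy only $O(HY^2A\log T)$ times. Its main tool resembles the policy-specific trusted occupancy measure of Hu, Qian and Simchi-Levi (2026). We define our measure by a linear program. The primal solution corrects the planner's model without new data, and the dual solution identifies on-policy statistics that increase a log-determinant. The regret bound extends to stable predictive state representations.

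## 1 Introduction

Reinforcement learning (RL) is most often analyzed in Markov decision processes (MDPs), where the agent sees the state. In robotics, medicine and many operations problems, the agent sees only a noisy signal. The appropriate model is then a POMDP, and good decisions may depend on the entire history.

General POMDPs are intractable, so much of the theory concerns *observable* POMDPs, in which well-separated state distributions produce well-separated observation distributions (Even-Dar et al., 2007). This condition leaves the dynamics unrestricted.

Two lines of work address this class. On the statistical side, Liu et al. (2022) obtain $\tilde O(\sqrt T)$ regret with polynomial dependence on all parameters. Their algorithm maximizes value over a nonconvex likelihood confidence set, a step with no known efficient implementation. On the computational side, Golowich et al. (2022a,b) plan and learn in quasi-polynomial time. Their learner needs quasi-polynomially many episodes, and they ask whether polynomially many suffice.

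Regret minimization demands more than a polynomial sample bound. Estimators for POMDPs commonly insert uniformly random actions, and each such episode can cost constant regret. Exploring and then committing therefore gives regret $T^{2/3}$ even with optimal $\epsilon^{-2}$ sample complexity. The obstruction is sometimes real: multi-step revealing POMDPs admit polynomial sample bounds but force regret $\Omega(T^{2/3})$ (Chen et al., 2023b). We are led to two questions.

1: *Can observable POMDPs be learned with regret $\mathrm{poly}(H,Y,A,1/\gamma)\cdot\tilde O(\sqrt T)$ in quasi-polynomial time, without oracles?*

2: *Can this be done with elementary offline estimates, recomputed a number of times that is logarithmic in $T$?*

**Our Contributions.** We answer both questions affirmatively. To our knowledge, this is the first oracle-free quasi-polynomial-time algorithm with $\tilde O(\sqrt T)$ regret for observable POMDPs. Its running time adapts to the memory of the instance, and is polynomial whenever a constant number of past steps suffices to predict the next observation.

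Our main tool resembles, and is named after, an idea of Hu, Qian and Simchi-Levi (2026) for MDPs. They keep no confidence set of models. Instead, they attach to each policy a *trusted occupancy measure*, the part of its flow that the data support. They account separately for the remaining mass and control exploration through a log-determinant. Their construction thresholds the mass arriving at each state, which a POMDP learner cannot see. We define our measure by a linear program over observable quantities. The resulting untrusted mass has three uses:

- It bounds the error of *every* candidate model, whether or not that model is a POMDP. We therefore never fit a POMDP to the data.
- Its minimizer for a given policy lets us correct a quasi-polynomially large model by computation alone.
- The dual solution selects a few on-policy statistics whose estimates double a determinant of polynomial dimension.

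**Paper Structure.** Section 2 reviews earlier work. Section 3 sets up the model, Section 4 describes the algorithm, and Section 5 states its guarantees. Section 6 treats predictive state representations. Complete proofs are in the Appendix.

## 2 Related Works

**Learning in observable POMDPs.** Azizzadenesheli et al. (2016) use spectral methods to compete with memoryless policies under ergodicity and rank conditions. Jin et al. (2020) prove a polynomial sample bound without conditions on the transitions, and Liu et al. (2022) prove the $\sqrt T$ regret bound. Both optimize over confidence sets of models. Their singular-value condition is equivalent to observability up to polynomial factors. Huang et al. (2024) use explicit bonuses but retain a likelihood-maximization oracle.

Golowich et al. (2022b) give an oracle-free learner. Cai et al. (2024) obtain polynomial samples and quasi-polynomial time when the states are revealed during training. Recent work also studies estimation of finite-window models (Jordan and Kamgarpour, 2026) and planning in decodable POMDPs (Dobson et al., 2026). Table 1 compares the closest results.

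*Table 1: Guarantees for observable POMDPs. A dagger marks a regret bound derived by exploring and then committing.*

| Paper | Guarantee | Computation | States observed |
|---|---|---|---|
| Jin et al. (2020) | $\mathrm{poly}\cdot\tilde O(T^{2/3})$ regret† | optimistic planning oracle | no |
| Liu et al. (2022) | $\mathrm{poly}\cdot\tilde O(\sqrt T)$ regret | optimistic likelihood oracle | no |
| Golowich et al. (2022b) | $T^{1-\Theta(\gamma^4/\log(YA))}$ regret† | quasi-polynomial | no |
| Cai et al. (2024) | polynomial samples | quasi-polynomial | in training |
| **This work** | $\mathrm{poly}\cdot\tilde O(\sqrt T)$ regret | quasi-polynomial | no |

**Trusted occupancies and other tools.** Trusted occupancy measures appear in Qian et al. (2024). Hu et al. (2026) make them policy-specific and combine them with log-determinant regularization. The clipped occupancies of Huang et al. (2023) are closely related. Unlike Hu et al., we use the log-determinant to choose which estimates to keep, and our planner adds a bonus for untrusted mass.

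We borrow several tools:

- Linear relations between consecutive observation laws come from observable operator models (Jaeger, 2000; Hsu et al., 2012). Our dual variables resemble the value bridge functions of Uehara et al. (2022).
- Exchanging columns to increase a determinant is the barycentric spanner method of Awerbuch and Kleinberg (2008), which Golowich et al. (2022b) use to build policy covers.
- Our model correction is the relaxation method of Agmon (1954).
- Short memory of observable POMDPs is due to Golowich et al. (2022a). We prove the form we need with an area potential familiar from quantum trajectories (Benoist et al., 2019).

**Notation.** We write $[n]=\{1,\dots,n\}$, $u[i]$ for a coordinate of $u$, $\mathbf e_i$ for a unit vector, and $\Delta(\mathcal Y)$ for the distributions on $\mathcal Y$. The $\ell_1$ distance from $u$ to a subspace $\mathcal G$ is $\operatorname{dist}(u,\mathcal G)$. The notation $\tilde O$ hides logarithmic factors.

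## 3 Observable POMDP Model Setup

A POMDP has horizon $H\ge2$, finite state spaces $\mathcal S_1,\dots,\mathcal S_H$, an action set $\mathcal A$ of size $A$, and an observation set $\mathcal Y$ of size $Y\ge2$. Step $h$ of an episode proceeds as follows.

- The hidden state $s_h$ emits $o_h\sim\mathbb O_h(\cdot\mid s_h)$.
- The learner chooses $a_h$ and receives $r_h(o_h,a_h)$.
- If $h<H$, the state moves to $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$.

We regard $\mathbb O_h$ and $\mathbb T_h(a)$ as column-stochastic matrices. They are unknown. The rewards are known and rational, and $\sum_hr_h(o_h,a_h)\in[0,1]$ for every sequence. The space $\mathcal S_1$ consists of one state, which emits a known observation $o^\circ$. An unknown initial distribution is covered by prepending one step.

**Assumption 1.** For a known $\gamma\in(0,1]$, every $h$, and all $b,b'\in\Delta(\mathcal S_h)$, we have $\|\mathbb O_h(b-b')\|_1\ge\gamma\|b-b'\|_1$.

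Let $\tau_h=(o_1,a_1,\dots,o_{h-1},a_{h-1})$. A *policy* is a deterministic rule $a_h=\pi(\tau_h,o_h)$, and $V(\pi)$ is its expected total reward. Some such policy $\pi_*$ is optimal among all randomized history-dependent rules. Over $T\ge2$ episodes, define
$$\operatorname{reg}(\pi)=V(\pi_*)-V(\pi),\qquad \operatorname{Reg}(T)=\sum_{t=1}^T\operatorname{reg}(\pi_t).$$

**Windows.** For $L\in[H]$, the *window* $z_h$ consists of the last $\min\{L,h-1\}$ observation–action pairs of $\tau_h$. Let $\mathcal Z_h$ be the set of all such sequences. Windows at different steps are regarded as distinct. We write $z\oplus(o,a)$ for the window that follows $z$ after the pair $(o,a)$.

An *$L$-window policy* has the form $a_h=\pi(z_h,o_h)$. Every policy is an $H$-window policy.

An *$L$-window model* $x$ assigns a distribution $x(z)\in\Delta(\mathcal Y)$ to each window, with $x(\emptyset)=\mathbf e_{o^\circ}$. It generates observations by $o_h\sim x(z_h)$. We write $\mathbb P^{x,\pi}$, $\mathbb E^{x,\pi}$ and $V_x(\pi)$ for its law, expectation and value.

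**Flows.** Fix an $L$-window policy $\pi$. An *edge* of layer $h<H$ is a pair $(z,o)\in\mathcal Z_h\times\mathcal Y$. Its *head* is $z^+=z\oplus(o,\pi(z,o))$, and its *type* is
$$\theta(z,o)=(h,o,\pi(z,o))\in\Theta:=[H-1]\times\mathcal Y\times\mathcal A.$$
A *flow* $d$ assigns an arbitrary, possibly signed, vector $d(z,o)\in\mathbb R^Y$ to each edge. It determines
$$d(\emptyset)=\mathbf e_{o^\circ},\qquad d(z')=\sum_{(z,o):\,z^+=z'}d(z,o),\qquad \bar d(z,o)=\big(d(z),\,d(z,o)\big)\in\mathbb R^{2Y}.$$
Let $\|d-d'\|_{(h)}$ be the sum of $\|d(z,o)-d'(z,o)\|_1$ over the edges of layer $h$, with $\|d-d'\|_{(0)}=0$. Each edge has one head, so
$$\sum_{z\in\mathcal Z_h}\|d(z)-d'(z)\|_1\le\|d-d'\|_{(h-1)}.\tag{1}$$

The *true occupancy* is the flow
$$d_*^\pi(z,o)[o']=\mathbb P^\pi(z_h=z,\ o_h=o,\ o_{h+1}=o').$$
The *estimated occupancy* $d_x^\pi$ is defined in the same way under $\mathbb P^{x,\pi}$.

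**Transition subspaces.** Put $F_h(o,a)=\mathbb T_h(a)\operatorname{diag}(\mathbb O_h(o\mid\cdot))$. For $\theta=(h,o,a)$, define the unknown subspace
$$\mathcal G_\theta=\big\{(\mathbb O_hv,\ \mathbb O_{h+1}F_h(o,a)v):v\in\mathbb R^{\mathcal S_h}\big\}\subseteq\mathbb R^{2Y}.$$
Taking $v=v_*(z)$, where $v_*(z)[s]=\mathbb P^\pi(z_h=z,s_h=s)$, shows that
$$\bar d_*^\pi(z,o)\in\mathcal G_{\theta(z,o)}.\tag{2}$$
There are many edges, but only $|\Theta|\le HYA$ subspaces to learn.

## 4 Oracle-Free Reinforcement Learning: Observable POMDP

Subsection 4.1 gives an overview and the pseudocode. Subsection 4.2 defines each component.

### 4.1 Algorithm Design

The algorithm keeps a basis $W_\theta$ of $\mathbb R^{2Y}$ for each type, which records what the data say about $\mathcal G_\theta$. It also keeps a window model $x$.

In each epoch it plans in $x$ and compares $x$ with the trusted occupancy of the resulting policy. If they disagree, it corrects $x$ and plans again, using no episodes. Once they agree, it executes the policy and updates a basis from that epoch's i.i.d. trajectories.

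Given $T$ and $\delta\in(0,1)$, set
$$\Lambda=\lceil6/\gamma\rceil,\qquad D=2Y|\Theta|=2(H-1)Y^2A,\qquad \iota=\lceil32\log(4^YDT/\delta)\rceil,$$
$$\varepsilon=\frac1{8\Lambda YHT},\qquad G=2\Lambda HY^2,\qquad R_L=\frac{2H(YA)^LG^2}{\varepsilon^2}.$$

**Algorithm 1 (Trusted-Occupancy Learning).** Initialize $W_\theta=I_{2Y}$ for all $\theta$, set $L=1$, and let $x$ predict uniformly at all steps $h\ge2$. Each epoch runs the following steps.

1. **Plan.** Compute an $L$-window policy $\pi$ maximizing $V_x(\pi)+\Lambda B_x(\pi)$, using (6).
2. **Trust.** Compute the trusted occupancy $\tilde d^\pi$, its untrusted mass $U(\pi)$, and the dual solution $\psi$.
3. **Test.** If $\ell^\pi(x)\le2H\Lambda U(\pi)+2\varepsilon$, accept $\pi$ and go to Step 4. Otherwise reject it:
   - Replace $x$ by the Euclidean projection of $x-\varepsilon G^{-2}g$ onto the set of $L$-window models, where $g$ is a subgradient of $\ell^\pi$ at $x$.
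   - If more than $R_L$ rejections have occurred in total with this $L$, increase $L$ by one and reset $x$ to uniform predictions.
   - Return to Step 1.
4. **Execute.** Set $\alpha=U(\pi)/(4D)$ and $n=\lceil\iota/\alpha^2\rceil$. Run $\pi$ for $n$ episodes, terminating as soon as the total reaches $T$.
5. **Estimate.** Compute the vectors $w_{\theta,j}$. For a pair $(\theta,j)$ maximizing $(W_\theta^{-1}w_{\theta,j})[j]$, replace column $j$ of $W_\theta$ by $w_{\theta,j}$.
6. **Recondition.** While $|(W_\theta^{-1}\mathbf e_i)[j]|>2$ for some $i,j$, replace column $j$ of $W_\theta$ by $\mathbf e_i$.

If $L$ exceeds $H$, or the maximum in Step 5 is below $2$, the algorithm aborts and plays a fixed policy for the remaining episodes. We show that this has probability at most $\delta$.

### 4.2 Per-Epoch Detailed Construction

**Definition 4.1 (Untrusted mass).** The bases are *valid* if every column of every $W_\theta$ is within $\ell_1$ distance $1$ of $\mathcal G_\theta$. The untrusted mass of $u\in\mathbb R^{2Y}$ is
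$$c_\theta(u)=\min_{\beta\in\mathbb R^{2Y}}\big\{\|u-W_\theta\beta\|_1+\|\beta\|_1\big\}.$$

The initial bases are valid because $0\in\mathcal G_\theta$. A long valid column is a transition measured with high relative accuracy. The first term of $c_\theta$ is the part of $u$ that the measurements leave unexplained, and the second pays for their statistical error.

The function $c_\theta$ is a norm. Distance to a subspace is a seminorm, so valid bases satisfy
$$\operatorname{dist}(u,\mathcal G_\theta)\le c_\theta(u)\le\|u\|_1.\tag{3}$$

**Definition 4.2 (Trusted occupancy measure).** For an $L$-window policy $\pi$, let
$$C^\pi(d)=\sum_{(z,o)}c_{\theta(z,o)}\big(\bar d(z,o)\big),\qquad U(\pi)=\min_dC^\pi(d),$$
where the sum runs over all edges. The trusted occupancy $\tilde d^\pi$ is a minimizing flow.

The zero flow costs at most $Y$, and $\bar d(\emptyset,o)\ne0$ for every flow. Hence $0<U(\pi)\le Y$.

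The minimization is a linear program: minimize $\sum_{(z,o)}(\|\xi(z,o)\|_1+\|\beta(z,o)\|_1)$ subject to $\bar d(z,o)=\xi(z,o)+W_{\theta(z,o)}\beta(z,o)$. Let $\psi(z,o)\in\mathbb R^{2Y}$ be optimal multipliers for these constraints. By strong duality, $U(\pi)$ is the infimum over $(d,\xi,\beta)$ of
$$\sum_{(z,o)}\big(\|\xi\|_1+\|\beta\|_1+\langle\psi,\ \bar d-\xi-W_\theta\beta\rangle\big).$$
Finiteness of the infimum in $\beta$ gives the first property below, and setting $\xi=\beta=0$ gives the second:
$$f(z,o):=W_{\theta(z,o)}^\top\psi(z,o)\in[-1,1]^{2Y},\qquad \sum_{(z,o)}\langle\psi(z,o),\bar d(z,o)\rangle\ge U(\pi)\ \text{ for every flow }d.\tag{4}$$

**Planning objective.** For $z\in\mathcal Z_h$ with $h<H$, put
$$b_x(z,o,a)=c_{(h,o,a)}\Big(\big(x(z),\ x(z)[o]\,x(z\oplus(o,a))\big)\Big),$$
and put $b_x=0$ at step $H$. For any policy, define
$$B_x(\pi)=\mathbb E^{x,\pi}\sum_{h<H}\sum_{o\in\mathcal Y}b_x\big(z_h,o,\pi(\tau_h,o)\big).$$
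The vector $\bar d_x^\pi(z,o)$ equals the model probability of $z$ times the pair appearing in $b_x$. By homogeneity of the norms,
$$B_x(\pi)=C^\pi(d_x^\pi).\tag{5}$$
This holds for every policy when flows are indexed by full histories. For an $L$-window policy it also holds when flows are indexed by $L$-windows.

Set $J_{H+1}=0$ and
$$J_h(z)=\sum_o\max_a\Big\{\Lambda b_x(z,o,a)+x(z)[o]\big(r_h(o,a)+J_{h+1}(z\oplus(o,a))\big)\Big\}.\tag{6}$$
By backward induction, $J_h(z)$ bounds the remaining objective of any policy from any history ending in $z$, and the maximizing actions attain it. These actions therefore form an $L$-window policy that maximizes $V_x+\Lambda B_x$ over *all* policies.

**Consistency test.** The disagreement between $x$ and the trusted occupancy of $\pi$ is
$$\ell^\pi(x)=\sum_{(z,o)}\big\|\tilde d^\pi(z,o)-\tilde d^\pi(z)[o]\,x(z^+)\big\|_1.$$
For fixed $\pi$, this function is convex in $x$.

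**Offline estimation.** For $\theta=(h,o,a)$ and $j\in[2Y]$, a trajectory of $\pi$ yields
$$X_{\theta,j}=\mathbb I\{\pi(z_h,o)=a\}\;f(z_h,o)[j]\;\big(\mathbf e_{o_h},\ \mathbb I\{o_h=o\}\,\mathbf e_{o_{h+1}}\big).\tag{7}$$
The first indicator concerns the action that $\pi$ *would* take after $o$, so the statistic requires no deviation from $\pi$. To obtain $w_{\theta,j}$, average (7) over the epoch, divide by $\alpha$, and round each coordinate toward zero to a multiple of $1/(4Y)$.

By Cramer's rule, replacing column $j$ of $W$ by $w$ multiplies $\det W$ by $(W^{-1}w)[j]$. Steps 5 and 6 are thus ascent steps on
$$\Gamma=\sum_{\theta\in\Theta}\log_2|\det W_\theta|.$$

## 5 Theoretical Guarantees: Observable POMDP

Subsection 5.1 analyzes the steps of an epoch. Subsection 5.2 combines these results into bounds on regret and running time.

### 5.1 Per-Epoch Theoretical Analysis

We first show that untrusted mass bounds the error of any flow. Observability costs a single factor $\Lambda$, which does not compound across layers.

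**Lemma 5.1.** Suppose the bases are valid. For every $L\in[H]$, every $L$-window policy $\pi$, every flow $d$, and every $h<H$,
$$\|d-d_*^\pi\|_{(h)}\le\Lambda\,C^\pi(d).$$
Consequently, $|V_x(\pi)-V(\pi)|\le\Lambda B_x(\pi)$ for every window model $x$ and every policy $\pi$.

The planning objective is therefore optimistic however poor $x$ is. A poor model may have a large bonus merely because it disagrees with the data. The test in Step 3 excludes this possibility.

**Lemma 5.2.** If the bases are valid, every accepted policy satisfies
$$\operatorname{reg}(\pi)\le10\Lambda^2YH^2\,U(\pi)+1/T.$$

Next we bound the computation spent on rejections. Let $p(\tau_h)$ be the true conditional law of $o_h$ given $\tau_h$. The *memory* $L_*$ is the least $L\ge1$ for which some $L$-window model $x_*$ satisfies
$$\sum_{h=2}^H\mathbb E^\pi\|p(\tau_h)-x_*(z_h)\|_1\le\varepsilon\quad\text{for every policy }\pi.\tag{8}$$
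Clearly $L_*\le H$.

**Lemma 5.3.** While the bases are valid, at most $R_{L_*}$ rejections occur with $L=L_*$. In particular, $L$ does not exceed $L_*$.

**Lemma 5.4.** Under Assumption 1, $L_*\le\lceil8\gamma^{-2}\log(2HY/\varepsilon)\rceil$.

Finally, each completed epoch increases the log-determinant.

**Lemma 5.5.** With probability at least $1-\delta$, the bases are always valid and the maximum in Step 5 is always at least $2$. On this event there are at most $D\log_2T$ epochs.

### 5.2 Regret Analysis

**Theorem 5.6.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 has all of the following properties.

1. Its regret satisfies
$$\operatorname{Reg}(T)\le1+57\,\Lambda^2YH^2D^{3/2}\sqrt{\iota\,T\log_2T}=\tilde O\Big(\gamma^{-2}\sqrt{H^7Y^9A^3\,T}\Big).$$
2. It uses at most $2HY^2A\log_2T$ epochs. Each executes one deterministic policy and performs at most one offline estimation step.
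3. Its running time is polynomial in $(YA)^{L_*}$, $H$, $T$, $\Lambda$, $\log(1/\delta)$ and the bit length of the rewards. Up to polynomial factors in the last two quantities, it is at most
$$(YA)^{O(\gamma^{-2}\log(HYT/\gamma))}.$$

**Proof Sketch of Theorem 5.6.** An epoch of length $n$ has $U(\pi)=O(D\sqrt{\iota/n})$. By Lemma 5.2, its regret is a polynomial factor times $\sqrt n$. Lemma 5.5 bounds the number of epochs, and Cauchy–Schwarz gives the regret bound. The window length enters only the running time, which Lemmas 5.3 and 5.4 control.

The algorithm need not know $T$ in advance.

**Corollary 5.7.** Restart Algorithm 1 with horizon $2^i$ and confidence $\delta/(2i^2)$ for $i=1,2,\dots$. With probability at least $1-\delta$, simultaneously for all $T\ge2$, the regret and running time have the orders in Theorem 5.6, and the number of epochs is $O(HY^2A\log^2T)$.

The same analysis bounds the number of poor episodes at every accuracy.

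**Corollary 5.8.** On the event of Theorem 5.6, for every $\eta\ge2/T$, at most $\tilde O(\gamma^{-4}H^7Y^9A^3/\eta^2)$ episodes have $\operatorname{reg}(\pi_t)>\eta$. The policy of the longest epoch has suboptimality $\tilde O(\gamma^{-2}\sqrt{H^7Y^9A^3/T})$.

**Summary.** The order $\sqrt T$ cannot be improved, because a two-armed Bernoulli bandit is a $1$-observable POMDP. For running time, Golowich et al. (2022a, Theorem 6.4) prove the following under the Exponential Time Hypothesis: no algorithm finds $\epsilon$-optimal policies in known $\gamma$-observable POMDPs with $S$ states in time $(SAHY)^{o(\log(SAHY/\epsilon)/\gamma)}$. Simulating a low-regret learner yields a randomized planner. Under the randomized form of the hypothesis, quasi-polynomial time is therefore unavoidable for our problem too.

## 6 Extension: Predictive State Representations

Apart from the memory bound, the analysis uses hidden states only through (2) and the first claim of Lemma 5.1. Both have counterparts for predictive state representations (Littman et al., 2001), which need not have a finite latent state space.

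Consider any controlled process on $\mathcal Y$ and $\mathcal A$ with $o_1=o^\circ$ and rewards as in Section 3. Let $q(\tau_h)[o]$ be the probability of observing $o_1,\dots,o_{h-1},o$ when the actions in $\tau_h$ are played. The next condition is a one-step version of B-stability (Chen et al., 2023a).

**Assumption 2.** There are matrices $M_h(o,a)\in\mathbb R^{Y\times Y}$ with $q(\tau_h,o,a)=M_h(o,a)q(\tau_h)$. Moreover, for a known $\lambda\ge1$, all $k\le h<H$, all $u\in\mathbb R^Y$, and every deterministic rule choosing $a_i$ from $o_k,\dots,o_i$,
$$\sum_{o_k,\dots,o_h}\|M_h(o_h,a_h)\cdots M_k(o_k,a_k)u\|_1\le\lambda\|u\|_1.$$

**Theorem 6.1.** Under Assumption 2, run Algorithm 1 with $\Lambda=\lceil\lambda^2\rceil$. With probability at least $1-\delta$, its regret is $\tilde O(\lambda^4\sqrt{H^7Y^9A^3T})$ and it uses at most $2HY^2A\log_2T$ epochs. On the same event, its running time is polynomial in $(YA)^{L_*}$, $H$, $T$, $\lambda$, $\log(1/\delta)$ and the bit length of the rewards.

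In this generality we claim no bound on the memory beyond $L_*\le H$. The regret bound does not depend on it.

## 7 Discussion

We have shown that observable POMDPs admit $\tilde O(\sqrt T)$ regret, with polynomial factors, in quasi-polynomial time. Trusted occupancy measures separate the two costs of learning. Episodes are spent only on polynomially many transition subspaces, while the much larger window model is fitted by computation.

Our bounds have three limitations. We have not optimized the polynomial factors in the regret. The exponent of the running time contains $\gamma^{-2}$, whereas the lower bound contains $\gamma^{-1}$. Finally, the number of epochs depends on $Y$ and $A$, while Hu et al. (2026) need only $O(H\log\log T)$ estimation rounds in MDPs. We do not know whether such a bound is compatible with polynomial regret factors under partial observability.

## Appendix A: Mathematical Tools

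**Lemma A.1.** Under Assumption 1, $\|v\|_1\le(3/\gamma)\|\mathbb O_hv\|_1$ for all $v\in\mathbb R^{\mathcal S_h}$. In particular, $|\mathcal S_h|\le Y$.

*Proof.* Let $t=\mathbf 1^\top v=\mathbf 1^\top\mathbb O_hv$, so that $|t|\le\|\mathbb O_hv\|_1$. Fix any distribution $b$. The vector $v-tb$ sums to zero, so it is a multiple of a difference of two distributions. Hence
$$\|v\|_1\le\gamma^{-1}\|\mathbb O_h(v-tb)\|_1+|t|\le(2/\gamma+1)\|\mathbb O_hv\|_1.$$
This also shows that $\mathbb O_h$ is injective. ∎

We use Le Cam's inequality. For distributions $P,Q$, with square roots taken coordinatewise,
$$\tfrac14\|P-Q\|_1^2+\langle\sqrt P,\sqrt Q\rangle^2\le1.\tag{9}$$
For nonnegative vectors $v,v'$, define
$$\Phi(v,v')=\big(\|v\|_1\|v'\|_1-\langle\sqrt v,\sqrt{v'}\rangle^2\big)^{1/2}.$$
This is the area of the parallelogram spanned by $\sqrt v$ and $\sqrt{v'}$.

**Lemma A.2.** Under Assumption 1, for nonnegative $v,v'$ and any actions $(a_o)_{o\in\mathcal Y}$,
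$$\sum_o\Phi\big(F_h(o,a_o)v,\ F_h(o,a_o)v'\big)\le\sqrt{1-\gamma^2/4}\;\Phi(v,v').$$

*Proof.* A stochastic matrix preserves both masses. By Cauchy–Schwarz, it does not decrease $\langle\sqrt v,\sqrt{v'}\rangle$. It therefore does not increase $\Phi$, and we may drop the factors $\mathbb T_h(a_o)$.

The remaining diagonal factor acts on square roots as $E_o=\operatorname{diag}(\sqrt{\mathbb O_h(o\mid\cdot)})$. If $\sqrt v$ and $\sqrt{v'}$ are linearly dependent, both sides vanish. Otherwise, let $\phi,\chi$ be an orthonormal basis of their span. The coordinatewise squares $\phi^2,\chi^2$ are distributions.

Rotating the basis by $45^\circ$ replaces $\phi^2-\chi^2$ by $2\phi\chi$. Coordinatewise, $|\phi^2-\chi^2|+2|\phi\chi|\ge\phi^2+\chi^2$, and the right side sums to $2$. We can thus choose the basis so that $\|\phi^2-\chi^2\|_1\ge1$.

The map $E_o$ multiplies areas in this plane by at most
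$$\|E_o\phi\|_2\|E_o\chi\|_2=\sqrt{(\mathbb O_h\phi^2)[o]\,(\mathbb O_h\chi^2)[o]}.$$
Assumption 1 gives $\|\mathbb O_h\phi^2-\mathbb O_h\chi^2\|_1\ge\gamma$. By (9), these factors sum over $o$ to at most $\sqrt{1-\gamma^2/4}$. ∎

## Appendix B: Proofs in Subsection 5.1

**Proof of Lemma 5.1.** For an edge $(z,o)$ of layer $h$, write $F_{z,o}=F_h(o,\pi(z,o))$. These matrices are nonnegative, and their sum over $o$ is column-stochastic. Therefore
$$\sum_o\|F_{z,o}v\|_1\le\|v\|_1\quad\text{for all }v.\tag{10}$$

By (3), each edge has a vector $v(z,o)\in\mathbb R^{\mathcal S_h}$ whose residuals
$$\rho_1(z,o)=\|d(z)-\mathbb O_hv(z,o)\|_1,\qquad \rho_2(z,o)=\|d(z,o)-\mathbb O_{h+1}F_{z,o}v(z,o)\|_1$$
sum to at most $c_{\theta(z,o)}(\bar d(z,o))$. Let $\rho_{1,h}$ and $\rho_{2,h}$ be their totals over layer $h$.

For each $z\in\mathcal Z_h$, let $v(z)$ minimize $\|d(z)-\mathbb O_hv\|_1$. By Lemma A.1, the triangle inequality and minimality, every $v'$ satisfies
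$$\|v(z)-v'\|_1\le\frac3\gamma\cdot2\,\|d(z)-\mathbb O_hv'\|_1\le\Lambda\|d(z)-\mathbb O_hv'\|_1.\tag{11}$$

Define
$$\Delta_h=\sum_{z\in\mathcal Z_h}\|v(z)-v_*(z)\|_1,\qquad \Delta_h'=\sum_{z\in\mathcal Z_h}\sum_o\big\|F_{z,o}\big(v(z,o)-v_*(z)\big)\big\|_1.$$
Since $d(\emptyset)=\mathbb O_1v_*(\emptyset)$, (11) gives $\Delta_1=0$.

Applying (11) with $v'=v(z,o)$ gives $\|v(z,o)-v(z)\|_1\le\Lambda\rho_1(z,o)$. Together with (10), this yields
$$\Delta_h'\le\Delta_h+\Lambda\rho_{1,h}.$$

For $z'\in\mathcal Z_{h+1}$, we have $v_*(z')=\sum_{(z,o):z^+=z'}F_{z,o}v_*(z)$. Apply (11) at $z'$ with $v'=\sum_{(z,o):z^+=z'}F_{z,o}v(z,o)$ and sum over $z'$. We obtain
$$\Delta_{h+1}\le\Delta_h'+\Lambda\rho_{2,h}.$$

Finally, $d_*^\pi(z,o)=\mathbb O_{h+1}F_{z,o}v_*(z)$, and $\mathbb O_{h+1}$ does not increase $\ell_1$ norms. Hence
$$\|d-d_*^\pi\|_{(h)}\le\Delta_h'+\rho_{2,h}\le\Lambda\sum_{k\le h}(\rho_{1,k}+\rho_{2,k})\le\Lambda C^\pi(d).$$

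For the second claim, index flows by full histories and take $d=d_x^\pi$ and $h=H-1$. Because $\pi$ is deterministic, the left side is then the $\ell_1$ distance between the two trajectory laws. Total rewards lie in $[0,1]$, so (5) completes the proof. ∎

**Proof of Lemma 5.2.** Lemma 5.1 and the optimality of $\pi$ in Step 1 give
$$V(\pi_*)\le V_x(\pi_*)+\Lambda B_x(\pi_*)\le V_x(\pi)+\Lambda B_x(\pi)\le V(\pi)+2\Lambda B_x(\pi).$$

It remains to bound $B_x(\pi)$. Index flows by $L$-windows and drop the superscript $\pi$. Since $d_x(z,o)=d_x(z)[o]\,x(z^+)$,
$$d_x(z,o)-\tilde d(z,o)=\big(d_x(z)[o]-\tilde d(z)[o]\big)x(z^+)-\big(\tilde d(z,o)-\tilde d(z)[o]\,x(z^+)\big).$$
Sum the $\ell_1$ norms over layer $h$. By (1), $\|d_x-\tilde d\|_{(h)}$ is at most $\|d_x-\tilde d\|_{(h-1)}$ plus the layer-$h$ part of $\ell(x)$. Therefore $\|d_x-\tilde d\|_{(h)}\le\ell(x)$ for all $h$.

Each window starts $Y$ edges. Using (5), the triangle inequality for $c_\theta$, (3) and (1),
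$$B_x(\pi)\le U(\pi)+\sum_{h<H}\Big(Y\|d_x-\tilde d\|_{(h-1)}+\|d_x-\tilde d\|_{(h)}\Big)\le U(\pi)+2YH\,\ell(x).$$
The acceptance condition now gives $B_x(\pi)\le5\Lambda YH^2U(\pi)+4YH\varepsilon$. Multiply by $2\Lambda$ and use $8\Lambda YH\varepsilon=1/T$. ∎

**Proof of Lemma 5.3.** Suppose $L=L_*$, and fix $x_*$ satisfying (8). This model is the same for all policies and epochs. For the current policy and an edge of layer $h$,
$$d_*^\pi(z,o)-d_*^\pi(z)[o]\,x_*(z^+)=\mathbb E^\pi\Big[\mathbb I\{z_h=z,o_h=o\}\big(p(\tau_{h+1})-x_*(z_{h+1})\big)\Big].$$
By (8), the $\ell_1$ norms of these vectors sum to at most $\varepsilon$ over all edges. Replace $d_*^\pi$ by $\tilde d^\pi$, and apply (1) and Lemma 5.1:
$$\ell^\pi(x_*)\le\varepsilon+\sum_{h<H}\Big(\|\tilde d^\pi-d_*^\pi\|_{(h)}+\|\tilde d^\pi-d_*^\pi\|_{(h-1)}\Big)\le\varepsilon+2H\Lambda U(\pi).$$
At a rejection, convexity therefore gives
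$$\langle g,x-x_*\rangle\ge\ell^\pi(x)-\ell^\pi(x_*)>\varepsilon.$$

The summand of $\ell^\pi$ indexed by $(z,o)$ has Euclidean Lipschitz constant at most $\sqrt Y\,|\tilde d^\pi(z)[o]|$. By (1), Lemma 5.1 and $U(\pi)\le Y$,
$$\|g\|_2\le\sqrt Y\sum_{h<H}\sum_{z\in\mathcal Z_h}\|\tilde d^\pi(z)\|_1\le\sqrt Y\,H(1+\Lambda Y)\le G.$$

The window models form a convex set containing $x_*$, so projection does not increase the distance to $x_*$. The updated model $x'$ thus satisfies
$$\|x'-x_*\|_2^2\le\|x-x_*\|_2^2-\frac{2\varepsilon^2}{G^2}+\frac{\varepsilon^2}{G^2}=\|x-x_*\|_2^2-\frac{\varepsilon^2}{G^2}.$$
There are at most $H(YA)^L$ windows, so the initial squared distance is at most $2H(YA)^L$. The model changes only at rejections. There can therefore be at most $R_L$ of them. ∎

**Proof of Lemma 5.4.** Let $L$ be the stated bound. We may assume $L<H$. For $h\le L+1$, the window is the full history, and we set $x_*=p$, arbitrarily on impossible histories.

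For $h>L+1$, let $k=h-L$ and let $\nu$ be uniform on $\mathcal S_k$. For $z=(o_k,a_k,\dots,o_{h-1},a_{h-1})$, put
$$F(z)=F_{h-1}(o_{h-1},a_{h-1})\cdots F_k(o_k,a_k),\qquad v'=F(z)\nu.$$
Set $x_*(z)=\mathbb O_hv'/\|v'\|_1$, choosing any distribution if $v'=0$.

Fix a policy and condition on $\tau_k$. Let $b$ be the conditional law of $s_k$, and put $v=F(z)b$. A continuation $z$ consistent with the policy has probability $\|v\|_1$. When this is positive, $p(\tau_h)=\mathbb O_hv/\|v\|_1$.

By Lemma A.1, $b\le Y\nu$ coordinatewise, and hence $v\le Yv'$. Inequality (9) gives
$$\|v\|_1\,\|p(\tau_h)-x_*(z)\|_1\le\frac{2\|v\|_1\,\Phi(v,v')}{\sqrt{\|v\|_1\|v'\|_1}}\le2\sqrt Y\,\Phi(v,v').$$
Sum over the consistent continuations and apply Lemma A.2 at each of the $L$ steps. Since $\Phi(b,\nu)\le1$,
$$\mathbb E^\pi\|p(\tau_h)-x_*(z_h)\|_1\le2\sqrt Y\,e^{-\gamma^2L/8}\le\varepsilon/H.$$
Summing over $h$ proves (8). ∎

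**Proof of Lemma 5.5.** *Concentration.* Consider an epoch that reaches Step 5, and condition on everything before its episodes. Then $\pi$, $f$, $\alpha$ and $n$ are fixed, and the trajectories are i.i.d. For $\theta=(h,o,a)$, the mean of (7) is
$$u_{\theta,j}=\sum_{z\in\mathcal Z_h:\ \pi(z,o)=a}f(z,o)[j]\ \bar d_*^\pi(z,o).$$
By (2), $u_{\theta,j}\in\mathcal G_\theta$.

Since $\|X_{\theta,j}\|_1\le2$, its inner product with any sign vector lies in $[-2,2]$. Apply Hoeffding's inequality to each of the $4^Y$ sign vectors. The empirical mean differs from $u_{\theta,j}$ by more than $\alpha/2$ in $\ell_1$ with probability at most
$$4^Ye^{-n\alpha^2/32}\le\frac{\delta}{DT}.$$
There are $D$ pairs $(\theta,j)$ and at most $T$ epochs. Rounding adds $\ell_1$ error at most $1/2$ after division by $\alpha$. With probability at least $1-\delta$, every computed vector therefore satisfies
$$\|w_{\theta,j}-u_{\theta,j}/\alpha\|_1\le1.\tag{12}$$
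Work on this event. Every column is either such a vector or a unit vector, so the bases remain valid.

*Progress.* Apply (4) to the true flow. Since $\langle\psi,u\rangle=\langle W_\theta^\top\psi,W_\theta^{-1}u\rangle$,
$$4D\alpha=U(\pi)\le\sum_{(z,o)}\big\langle f(z,o),\,W_{\theta(z,o)}^{-1}\bar d_*^\pi(z,o)\big\rangle=\sum_{\theta,j}(W_\theta^{-1}u_{\theta,j})[j].$$
One of the $D$ terms is at least $4\alpha$. By initialization and Step 6, all entries of $W_\theta^{-1}$ have absolute value at most $2$. For that term, (12) gives $(W_\theta^{-1}w_{\theta,j})[j]\ge4-2=2$.

*Counting.* Step 5 is reached only if $n\le T$, which implies $\alpha^2\ge\iota/T$. Thus $\|w_{\theta,j}\|_1\le2/\alpha\le\sqrt T$. All columns have $\ell_1$ norm at most $\sqrt T$, so Hadamard's inequality gives $|\det W_\theta|\le T^Y$. Hence $\Gamma\le(D/2)\log_2T$.

Initially $\Gamma=0$, and each exchange in Step 5 or 6 raises it by at least one. In particular, the bases stay invertible and Step 6 terminates. Every epoch except the last makes an exchange. The number of epochs is therefore at most $1+(D/2)\log_2T\le D\log_2T$. ∎

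## Appendix C: Proofs in Subsection 5.2

**Proof of Theorem 5.6.** Work on the event of Lemma 5.5. Together with Lemma 5.3, it shows that the algorithm does not abort. It also bounds the number of epochs by $N\le D\log_2T$, which proves item 2.

*Regret.* Suppose epoch $m$ executes $\pi^{(m)}$ for $n_m$ episodes, where the last epoch may be truncated. Because $\alpha\le Y/(4D)\le1$,
$$n_m\le\frac{2\iota}{\alpha^2}=\frac{32\,\iota D^2}{U(\pi^{(m)})^2}.$$
Set $K=57\Lambda^2YH^2D\sqrt\iota$. Since $10\sqrt{32}<57$, Lemma 5.2 gives
$$\operatorname{reg}(\pi^{(m)})\le\frac K{\sqrt{n_m}}+\frac1T.\tag{13}$$
Therefore
$$\operatorname{Reg}(T)\le1+K\sum_m\sqrt{n_m}\le1+K\sqrt{NT}.$$
Item 1 follows from $D\le2HY^2A$ and $\iota=O(Y+\log(DT/\delta))$.

*Running time.* Here "polynomial" refers to the quantities listed in item 3. Steps 1–3 run at most $N+\sum_{L\le L_*}(R_L+1)$ times, which is polynomial. Each pass solves linear programs of polynomial dimension, evaluates (6), and projects onto a product of simplices. Steps 5 and 6 average at most $T$ trajectories and make at most $(D/2)\log_2T$ exchanges in total.

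It remains to bound the bit lengths.

- The entries of $W_\theta$ are multiples of $1/(4Y)$ of magnitude at most $\sqrt T$. The program in Step 2 therefore has primal and dual solutions of polynomial bit length, uniformly over the run.
- Choose $g$ by taking coordinatewise signs in $\ell^\pi$. Its entries are signed sums of entries of $\tilde d^\pi$.
- Projection onto a simplex subtracts a common threshold and takes positive parts. It multiplies the common denominator of that block by an integer at most $Y$. Each rejection thus adds only a fixed polynomial number of bits to $x$.
- The bonuses are values of linear programs with inputs of polynomial length. Every value in (6) has denominator dividing the product of the denominators of all entries of $x$, $b_x$ and $r$.

All numbers consequently have polynomial length. Lemma 5.4 gives $L_*=O(\gamma^{-2}\log(HYT/\gamma))$, which completes item 3. ∎

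**Proof of Corollary 5.7.** The failure probabilities sum to less than $\delta$. By episode $T$, only runs with $2^i\le2T$ have begun. An unfinished run costs no more than its completion in regret, epochs or time. Sum the bounds of Theorem 5.6, using $\sum_{2^i\le2T}2^{i/2}=O(\sqrt T)$. ∎

**Proof of Corollary 5.8.** If $\operatorname{reg}(\pi^{(m)})>\eta\ge2/T$, then (13) forces $n_m\le4K^2/\eta^2$. At most $4NK^2/\eta^2$ episodes lie in such epochs. The longest epoch has $n_m\ge T/N$, so (13) bounds its suboptimality by $K\sqrt{N/T}+1/T$. ∎

## Appendix D: Proofs in Section 6

**Proof of Theorem 6.1.** For $\theta=(h,o,a)$, write $M_\theta=M_h(o,a)$ and redefine
$$\mathcal G_\theta=\{(u,M_\theta u):u\in\mathbb R^Y\}.$$
The vector $d_*^\pi(z)$ is the sum of $q(\tau_h)$ over the histories that are consistent with $\pi$ and end in $z$. Hence $d_*^\pi(z,o)=M_{\theta(z,o)}d_*^\pi(z)$, which is (2).

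Suppose the bases are valid. For a flow $d$, put $\rho(z,o)=d(z,o)-M_\theta d(z)$, where $\theta=\theta(z,o)$. Assumption 2 with $k=h$ shows that, for every $u$,
$$\|\rho(z,o)\|_1\le\|d(z,o)-M_\theta u\|_1+\lambda\|d(z)-u\|_1.$$
Minimizing over $u$ and applying (3) gives $\|\rho(z,o)\|_1\le\lambda\,c_\theta(\bar d(z,o))$.

The error obeys the linear recursion
$$d(z,o)-d_*^\pi(z,o)=\rho(z,o)+M_\theta\big(d(z)-d_*^\pi(z)\big),\qquad d(\emptyset)=d_*^\pi(\emptyset).$$
Unroll it up to layer $h$. A residual in layer $h$ contributes its own norm. A residual $\rho(z,o)$ in layer $k<h$ is propagated along every observation sequence $o_{k+1},\dots,o_h$, with the actions that $\pi$ chooses starting from $z^+$. By Assumption 2, its total contribution has norm at most $\lambda\|\rho(z,o)\|_1$. Therefore
$$\|d-d_*^\pi\|_{(h)}\le\lambda^2C^\pi(d)\le\Lambda C^\pi(d).$$

This is the first claim of Lemma 5.1. Its second claim, Lemmas 5.2, 5.3 and 5.5, and the proof of Theorem 5.6 use only this inequality, (2) and the definition of $L_*$, apart from the final appeal to Lemma 5.4. They therefore apply with $\Lambda=\lceil\lambda^2\rceil$. ∎
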